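\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dive}{\operatorname{div}}

\title[Sources without surface displacement]{Interior sources without surface displacement in isotropic linear thermo-poroelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask whether interior sources of fluid and heat can drive a flow through a thermo-poroelastic body without moving its surface. The body is linear, quasi-static, homogeneous, isotropic and initially at rest, and its storage matrix is positive semidefinite and satisfies the effective storage condition. We give a complete answer for Lipschitz polygons and polyhedra with connected boundary and homogeneous boundary conditions prescribed face by face. If the displacement vanishes on one open patch of the traction-free boundary, then displacement, pressure and temperature vanish in the whole source-free region adjacent to the boundary. The only exception occurs when pressure and temperature have the same boundary conditions and the coefficients satisfy one explicit equation. This rigidity is caused by the corners. In a domain with analytic, drained and isothermal boundary, any analytic outflow pattern of fluid and heat can be produced with no boundary displacement. We also show that the uniqueness result admits no stability estimate without an a priori bound on the sources.
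\end{abstract}
\keywords{Thermo-poroelasticity; effective storage; fluid and heat source control; subsidence; non-radiating sources; corner singularities.}
\subjclass{35R30, 74F10, 35B60, 76S99}

\maketitle

\section{Introduction}
Injecting or withdrawing fluid and heat deforms a porous body. The resulting motion of its surface is a hazard in reservoir engineering \cite{Geertsma}, and it is also one of the few effects of a subsurface flow that can be measured from outside. Both control and monitoring therefore lead to the question of which flows leave the surface at rest.

Lee \cite{Lee} recently studied optimal control of linear thermo-poroelasticity with a fluid source and a heat source. That analysis rests on the observation that the solid feels only one linear combination of pressure and temperature, so that the complementary direction is mechanically invisible. With two sources available and only one combination to suppress, one may expect that heating can offset the deformation caused by pumping. We show that, on polygons and polyhedra, this expectation fails outside one exceptional case, as soon as the flow has to leave the region occupied by the sources.

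\subsection{The model and the question}\label{sec:model}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron with connected boundary. Its \emph{faces} are the components of the flat part of $\partial\Omega$. Adjacent faces meet along \emph{edges} (vertices, if $d=2$) at interior angles $\omega\in(0,2\pi)\setminus\{\pi\}$. Let $\Gamma_d,\Gamma_p,\Gamma_\theta$ be three nonempty unions of faces, chosen independently, and suppose that the union $\Gamma_t$ of the faces outside $\Gamma_d$ is nonempty.

The displacement $\bu$ and the pair $y=(p,\theta)^\top$ of pressure and temperature satisfy
\begin{subequations}\label{eq:sys}
\begin{align}
-\dive\bigl(2\mu\epsilon(\bu)+\lambda(\dive\bu)\mathbb I\bigr)+\nabla(c\cdot y)&=0
 &&\text{in }(0,T)\times\Omega,\label{eq:sys1}\\
\bS\dot y+c\,\dive\dot{\bu}-\bK\Delta y&=-m
 &&\text{in }(0,T)\times\Omega,\label{eq:sys2}
\end{align}
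\end{subequations}
with zero initial data. Here $m=(m_p,m_\theta)^\top$ contains the fluid and heat sources, and
\[
c=\begin{pmatrix}\alpha_p\\ \alpha_\theta\end{pmatrix},\quad
c^\perp=\begin{pmatrix}-\alpha_\theta\\ \alpha_p\end{pmatrix},\quad
\bS=\begin{pmatrix}s_{pp}&s_{p\theta}\\ s_{p\theta}&s_{\theta\theta}\end{pmatrix},\quad
\bK=\begin{pmatrix}\kappa_p&0\\0&\kappa_\theta\end{pmatrix}.
\]
All coefficients are constant, and $\lambda,\mu,\alpha_p,\alpha_\theta,\kappa_p,\kappa_\theta$ are positive numbers. We impose $\bu=0$ on $\Gamma_d$, $p=0$ on $\Gamma_p$ and $\theta=0$ on $\Gamma_\theta$. On the respective complements, the total traction, the fluid flux and the heat flux vanish. As in \cite{Lee}, the storage matrix is semidefinite and satisfies the effective storage condition:
\begin{equation}\label{eq:storage}
\bS\ge0,\qquad c^\perp\cdot\bS c^\perp>0 .
\end{equation}
This is the model of \cite{Lee}, without body force and with three restrictions: $\kappa_p,\kappa_\theta$ are scalars rather than matrices, $\partial\Omega$ is connected, and boundary conditions change only at edges.

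Fix a compact set $E\subset\Omega$ with nonempty interior such that $U:=\Omega\setminus E$ is connected. A \emph{source} is any $m\in L^2((0,T)\times\Omega)^2$ that vanishes in $(0,T)\times U$. Fix also a nonempty relatively open patch $\Sigma\subset\Gamma_t$. We call a source \emph{silent} if
\[
\bu=0\qquad\text{on }(0,T)\times\Sigma .
\]
Silent sources whose entire effect is confined to $E$ are easy to construct. The question is whether a silent source can produce a flow in $U$, for instance an outflow through $\partial\Omega$.

Inverse problems for related dynamic models have been treated by Carleman estimates. Bellassoued and Yamamoto \cite{BY} recover a heat source of a prescribed form in thermoelasticity from mechanical boundary data over a sufficiently long time. Bellassoued and Riahi \cite{BR} recover coefficients of a Biot system from data near the whole boundary. Our sources are arbitrary functions of space and time, and $T>0$ is arbitrary.

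The closest earlier work concerns time-harmonic scattering by corners. It begins with Bl{\aa}sten, P\"aiv\"arinta and Sylvester \cite{BPS} and is surveyed in \cite{CV}. Bl{\aa}sten \cite{Blasten} proved that a H\"older continuous non-radiating source vanishes at a corner of its support, and Bl{\aa}sten and Lin \cite{BL} extended this to elasticity; see \cite{KSS,RX} for recent developments. Elschner and Hu \cite{EH} and Hu and Li \cite{HL} obtain uniqueness by testing a lowest Taylor term that is a harmonic polynomial. We borrow from this literature the idea of testing the leading homogeneous term at a corner.

These results do not answer our question. In our problem the role of the source is played by $c\cdot y$, which is in general singular at corners and is made of two diffusing fields whose leading terms can cancel. At a right angle in the plane, even the term left after this cancellation passes the test. To our knowledge, silent sources of \eqref{eq:sys} have not been studied before.

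\subsection{Primary contributions}
The answer depends on the single number
\begin{equation}\label{eq:delta}
\delta:=c\cdot\bK^{-1}\bS c^\perp
=\frac{\alpha_p(\alpha_ps_{p\theta}-\alpha_\theta s_{pp})}{\kappa_p}
+\frac{\alpha_\theta(\alpha_ps_{\theta\theta}-\alpha_\theta s_{p\theta})}{\kappa_\theta}.
\end{equation}
We prove three results. First, under the assumptions of Section~\ref{sec:model}, a silent source with a nonzero state in $U$ exists if and only if $\Gamma_p=\Gamma_\theta$ and $\delta=0$ (Theorem~\ref{thm:main}). No convexity or angle condition is needed. In every other case the displacement of one patch determines both the fluid outflow and the heat outflow, although the solid feels only one combination of $p$ and $\theta$. In the storage-degenerate case $s_{pp}=0$, any net injection or withdrawal of fluid moves every patch of the free surface, however the heat source is chosen.

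Second, we show that corners are responsible for this. If $\partial\Omega$ is analytic and $\Gamma_p=\Gamma_\theta=\partial\Omega$, then any analytic outflow pattern, with a Gevrey time profile of order less than two, is produced by compactly supported sources that keep the whole boundary at rest (Theorem~\ref{thm:analytic}).

Third, in the setting of Section~\ref{sec:model}, flows of a fixed size in $U$ can be produced with arbitrarily small surface displacement if no bound is imposed on the sources (Theorem~\ref{thm:unstable}).

\subsection{Organization of the paper}
Section~\ref{sec:silent} reduces silence to the existence of a potential and states the classification. Section~\ref{sec:local} contains the local analysis at corners and edges, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:sharp} treats analytic domains and instability.

\section{Silent sources}\label{sec:silent}
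In this section, we eliminate the displacement and state the main theorem.

\subsection{Notations}
Let $\bV=\{\bv\in H^1(\Omega)^d:\bv|_{\Gamma_d}=0\}$. The \emph{elastic lift} of $g\in L^2(\Omega)$ is the solution $\bu_g\in\bV$ of
\begin{equation}\label{eq:lift}
2\mu(\epsilon(\bu_g),\epsilon(\bv))_\Omega+\lambda(\dive\bu_g,\dive\bv)_\Omega
=(g,\dive\bv)_\Omega\qquad\forall\bv\in\bV .
\end{equation}
By \cite[Theorem~2.2]{Lee}, for each $m\in L^2((0,T)\times\Omega)^2$ the system \eqref{eq:sys} has a unique weak solution. It satisfies $\bu(t)=\bu_{c\cdot y(t)}$ and
\begin{equation}\label{eq:wp}
\|\bu\|_{H^1(0,T;H^1)}+\|y\|_{H^1(0,T;L^2)}+\|y\|_{L^\infty(0,T;H^1)}
\le C\|m\|_{L^2(0,T;L^2)} .
\end{equation}
We extend solutions by zero to $t<0$, and we set
\[
\bM:=\bS+\frac{cc^\top}{\lambda+2\mu},\qquad \bD:=\bK^{-1}\bM .
\]
By \eqref{eq:storage}, $\bM$ is positive definite. Hence $\bD$ is diagonalizable with eigenvalues $a_1,a_2>0$. In an eigenbasis, $\Delta y=\bD\dot y$ is a pair of heat equations, so its solutions are real-analytic in $x$. Finally, $\delta=c\cdot\bD c^\perp$, so $\delta\neq0$ is the Kalman observability condition for $(\bD,c^\top)$.

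\subsection{Reduction to a potential}
The function $\varphi$ below is the classical thermoelastic displacement potential.

\begin{lemma}\label{lem:potential}
Let $g\in L^2(\Omega)$. Then $\bu_g=0$ on $\Sigma$ if and only if there is $\varphi\in H^2(\R^d)$, vanishing outside $\Omega$, with $\Delta\varphi=g$ in $\Omega$. In this case $\bu_g=\nabla\varphi/(\lambda+2\mu)$, and $\bu_g=0$ on all of $\partial\Omega$.
\end{lemma}
\begin{proof}
If $\varphi\in C_c^\infty(\Omega)$, integration by parts shows that $\nabla\varphi/(\lambda+2\mu)$ is the lift of $\Delta\varphi$. By density this holds for $\varphi\in H^2_0(\Omega)$. This proves sufficiency, on any bounded Lipschitz domain.

Conversely, let $\bu=\bu_g$ vanish on $\Sigma$. Take a small ball $B$ centered on $\Sigma$, and extend $\bu$ and $g$ by zero to $\Omega\cup B$. Test functions in $\Omega\cup B$ restrict to elements of $\bV$, so
\[
\mu\Delta\bu+(\lambda+\mu)\nabla\dive\bu=\nabla g\qquad\text{in }\Omega\cup B .
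\]
Thus $\operatorname{curl}\bu$ and $(\lambda+2\mu)\dive\bu-g$ are harmonic there. They vanish in $B\setminus\overline\Omega$, and hence everywhere. Equation \eqref{eq:lift} now reads
\[
\int_\Omega(\partial_iu_j\,\partial_jv_i-\dive\bu\,\dive\bv)\,dx=0 .
\]
For smooth $\bv$ supported near a point of a face $F\subset\Gamma_t$, this integral equals $\int_F(\bu_\tau\cdot\nabla_\tau v_n-u_n\dive_\tau\bv_\tau)$, where $\tau$ and $n$ indicate tangential and normal parts. Together with $\operatorname{curl}\bu=0$, this gives
\begin{equation}\label{eq:face}
\nabla_\tau u_n=0,\qquad \dive_\tau\bu_\tau=0,\qquad
\operatorname{curl}_\tau\bu_\tau=0\qquad\text{on }F,
\end{equation}
the last equation being void if $d=2$. Solutions of \eqref{eq:face} are harmonic.

Suppose that $F$ shares an edge with a face on which $\bu=0$, and let $\ell$ be the distance to that edge. Since $\bu\in H^{1/2}(\partial\Omega)^d$, the function $|\bu|^2/\ell$ is integrable on $F$ near a point of the edge. Hence $\varepsilon^{-1}\int_{F\cap\{\ell<\varepsilon\}}|\bu|\to0$ locally. It follows that the extension of $\bu|_F$ by zero across the edge, in the plane of $F$, still solves \eqref{eq:face}. Therefore $\bu=0$ on $F$.

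Starting from $\Gamma_d$ and using the connectedness of $\partial\Omega$, we obtain $\bu\in H^1_0(\Omega)^d$. The extension of $(\lambda+2\mu)\bu$ by zero is curl free in $\R^d$, so it is a gradient $\nabla\varphi$. The exterior of $\Omega$ is connected, and we normalize $\varphi$ to vanish there.
\end{proof}

For a silent source, Lemma~\ref{lem:potential} turns \eqref{eq:sys} into
\begin{equation}\label{eq:local}
\bM\dot y-\bK\Delta y=-m,\qquad \Delta\varphi=c\cdot y,\qquad
\varphi\in H^1(0,T;H_0^2(\Omega)),
\end{equation}
with the original boundary conditions for $p$ and $\theta$.

\subsection{The classification}
\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:model} hold.
\begin{enumerate}[\rm(a)]
\item If $\Gamma_p\ne\Gamma_\theta$ or $\delta\ne0$, then the state of every silent source satisfies
\[
\bu=0,\qquad p=\theta=0\qquad\text{in }(0,T)\times U .
\]
\item If $\Gamma_p=\Gamma_\theta$ and $\delta=0$, then there are sources for which $\bu=0$ in $(0,T)\times\Omega$, while neither $p$ nor $\theta$ vanishes identically in $(0,T)\times U$.
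\end{enumerate}
\end{theorem}
\begin{proof}[Proof of {\rm(b)}]
Since $\delta=0$, we have $\bS c^\perp=a\bK c^\perp$ for some $a$, and $a>0$ by \eqref{eq:storage}. Let $f\ge0$ be smooth, nonzero and supported in $(0,T)\times E$. Solve $a\dot w-\Delta w=f$ with zero initial value and the common boundary conditions. Then $\bu=0$ and $y=c^\perp w$ solve \eqref{eq:sys} with $m=-\bK c^\perp f$. By the strong maximum principle, $w>0$ in $\Omega$ for $t$ close to $T$.
\end{proof}

Part (a) is proved in Sections~\ref{sec:local} and \ref{sec:proof}. We first record its consequences.

\begin{corollary}\label{cor:main}
Let the assumptions of Section~\ref{sec:model} hold.
\begin{enumerate}[\rm(i)]
\item If $\Gamma_p\ne\Gamma_\theta$ or $\delta\ne0$, then two sources with the same displacement on $(0,T)\times\Sigma$ have the same state in $(0,T)\times U$. In particular, they have the same fluid and heat fluxes through $\partial\Omega$.
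\item If $s_{pp}=0$, then every silent source satisfies $\int_\Omega m_p(t)\,dx=0$ for almost every $t$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows by linearity. If $s_{pp}=0$, then \eqref{eq:storage} gives $s_{p\theta}=0$ and $s_{\theta\theta}>0$, so $\delta>0$. Hence $y(t)$ is supported in $E$. By \eqref{eq:local}, $\int_\Omega m=-\bM\frac{d}{dt}\int_\Omega y$ and $c\cdot\int_\Omega y=0$. Thus $\int_\Omega m$ is a multiple of $\bM c^\perp=\bS c^\perp$, whose first entry is zero.
\end{proof}

As an example, take the square with $\Gamma_p=\Gamma_\theta=\partial\Omega$ and the three storage matrices of \cite[Experiment~2]{Lee}, and let $\alpha_p=\alpha_\theta=1$. The values of $\delta$ are $0.8(\kappa_\theta^{-1}-\kappa_p^{-1})$, $\kappa_\theta^{-1}$ and $2(\kappa_\theta^{-1}-\kappa_p^{-1})$. The second material never admits a silent flow in $U$, and the other two admit one exactly when $\kappa_p=\kappa_\theta$.

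\section{Local analysis at corners and edges}\label{sec:local}
In this section, we show that a silent solution has a leading homogeneous term at each boundary point, and we find the conditions that this term must satisfy.

\subsection{Modes and non-radiating functions}
Place a point of $\partial\Omega$ at the origin and let $\cK$ be the cone that coincides with $\Omega$ near it. Write $r=|x|$, $\cK_R=\cK\cap B_R$ and $\cG=\cK\cap\partial B_1$. The faces of $\cK$ inherit two sets of Dirichlet and Neumann conditions, one from $p$ and one from $\theta$. They are always understood in the weak $H^1$ sense.

A \emph{mode of degree $\nu$} is a harmonic function on $\cK$ that is homogeneous of degree $\nu$, belongs to $H^1(\cK_1)$ and satisfies one of the two sets of conditions. Its restriction to $\cG$ is an eigenfunction of the spherical Laplacian. Hence the degrees of nonzero modes form a discrete subset of $[0,\infty)$. A \emph{mode pair} $Y=(Y_p,Y_\theta)^\top$ consists of two modes of equal degree, which satisfy the conditions for $p$ and for $\theta$, respectively.

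Let $L^2_\beta$ be the space of functions with $\int_{\cK_R}|v|^2r^{-2\beta-d}\,dx<\infty$. A nonzero homogeneous function of degree $\nu$, square integrable on $\cG$, belongs to it exactly when $\nu>\beta$. We use the following standard form of Kondrat'ev's expansion \cite{Kondratiev}, which for the Laplacian follows by expanding in eigenfunctions on $\cG$.

\begin{enumerate}
\item[(K)] Let $v\in H^1(\cK_R)$ satisfy one of the two sets of conditions, and let $\Delta v\in L^2_{\beta-2}$, where $\beta>0$ is not the degree of a nonzero mode. Then $v$ is a finite sum of modes of degree less than $\beta$, with the same conditions, plus a remainder in $L^2_\beta$. All terms depend linearly and continuously on $(v,\Delta v)\in H^1\times L^2_{\beta-2}$. If $\Delta v=0$, the full series of modes converges to $v$ near the origin.
\end{enumerate}

\begin{definition}
A function $g\in L^2(\cK_R)$ is non-radiating if there is $\varphi\in L^2(B_R)$, vanishing outside $\cK$, with $\Delta\varphi=g1_{\cK}$ in $B_R$. A function on $\cK$ is non-radiating if this holds for every $R$.
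\end{definition}

The \emph{potential} $\varphi$ lies in $H^2_{\rm loc}$. It is unique, because a harmonic function that vanishes on an open set is zero. In particular, a homogeneous non-radiating function has a homogeneous potential.

\begin{lemma}\label{lem:blowup}
Let $g$ be non-radiating. Suppose that $g-g_0\in L^2_\beta$, where $g_0$ is homogeneous of degree $\rho$ and $0\le\rho<\beta$. Then $g_0$ is non-radiating.
\end{lemma}
\begin{proof}
For each $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\|\phi\|_{L^2(B_{1/2})}\le\varepsilon\|\phi\|_{L^2(B_1)}+C_\varepsilon\|\Delta\phi\|_{L^2(B_1)}
\]
for all $\phi$ vanishing outside $\cK$. Otherwise, interior regularity and compactness would give a nonzero harmonic function vanishing outside $\cK$.

Let $\varphi$ be the potential of $g$ and put $\varphi_s(x)=s^{-\rho-2}\varphi(sx)$. Then $\Delta\varphi_s\to g_01_{\cK}$ in $L^2_{\rm loc}$ as $s\to0$. For small $\varepsilon$ the inequality gives
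\[
\|\varphi_{s/2}\|_{L^2(B_1)}\le\tfrac12\|\varphi_s\|_{L^2(B_1)}+C .
\]
Hence $\varphi_s$ stays bounded in $L^2(B_1)$ and, by scaling, in $L^2$ of every ball. Any weak limit is a potential of $g_0$.
\end{proof}

\subsection{The leading term}
\begin{definition}
A local silent solution is a function $y\in C^\infty((-\infty,T);H^1(\cK_R)^2)$ with the following properties. It vanishes for $t\le0$ and solves $\Delta y=\bD\dot y$ with the conditions for $p$ and $\theta$. It satisfies
\begin{equation}\label{eq:gevrey}
\|\partial_t^ny(t)\|_{H^1(\cK_R)}\le C^{n+1}(n!)^{5/4}\qquad(n\ge0)
\end{equation}
locally uniformly in $t$. Finally, $c\cdot y(t)$ is non-radiating, with a potential that is continuous in $t$ with values in $L^2(B_R)$.
\end{definition}

\begin{lemma}\label{lem:leading}
Let $y$ be a nonzero local silent solution. Then there are $\beta>\rho\ge0$ and a smooth family $Y(t)$ of mode pairs of degree $\rho$, not identically zero, such that $y-Y\in C^\infty((-\infty,T);L^2_\beta)$. Each $c\cdot Y(t)$ is non-radiating.
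\end{lemma}
\begin{proof}
Let $\rho\ge-d/2$ be the supremum of all $\beta$ with $y\in C^\infty((-\infty,T);L^2_\beta)$. Suppose that $\rho<\infty$. Apply (K) to the components of $\Delta y=\bD\dot y$ with $\max(\rho,0)<\beta<\rho+2$. By the definition of $\rho$, the expansion contains a term that is not identically zero, and the lowest such term has degree $\rho$. After decreasing $\beta$, we obtain the assertions from Lemma~\ref{lem:blowup}.

It remains to exclude $\rho=\infty$. We use the standard device of a Carleman estimate with a convexified weight. Assume $R\le1/4$, and put $s=-\log r$ and $\psi=s+e^{-s}$, so that $\psi'\ge3/4$ and $\psi''=r$. Let $f(s)$ vanish for $s\le\log4$, and let $f,f',f''$ be square integrable against every exponential weight. For $\nu\ge0$ and $\tau\ge1$ we have, in $L^2(ds)$,
\[
\|e^{\tau\psi}(f'+\nu f)\|\ge\tau^{1/2}\|r^{1/2}e^{\tau\psi}f\|,\qquad
\|r^{1/2}e^{\tau\psi}(f'-\nu f)\|\ge\tfrac\tau4\|r^{1/2}e^{\tau\psi}f\| .
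\]
For the first inequality, put $F=e^{\tau\psi}f$ and expand $\|F'+(\nu-\tau\psi')F\|^2$; the cross term is $\tau\int\psi''F^2$. For the second, put $F=r^{1/2}e^{\tau\psi}f$ and pair $F'-(\nu+\tau\psi'-\frac12)F$ with $F$. Together they give
\begin{equation}\label{eq:carleman}
\tau^{3/2}\|r^{1/2}e^{\tau\psi}f\|\le4\|e^{\tau\psi}(f''-\nu^2f)\| .
\end{equation}

Suppose that $\rho=\infty$. Fix $t$ and put $V_n=r^{(d-2)/2}\partial_t^ny(t)$. Then
\[
(\partial_s^2-\mathcal A)V_n=r^2\bD V_{n+1},\qquad
\mathcal A=-\Delta_{\cG}+\tfrac14(d-2)^2\ge0,
\]
where $\mathcal A$ acts on each component with its own boundary conditions. Let $\chi(r)$ equal $1$ for $r\le R/2$ and vanish near $r=R$. Let $\psi_0$ be the value of $\psi$ at $r=R/2$, and set
\[
N(\tau,n)=\|r^{1/2}e^{\tau\psi}\chi V_n\|_{L^2(\R\times\cG)} .
\]
We apply \eqref{eq:carleman} to the coefficients of $\chi V_n$ in an eigenbasis of $\mathcal A$. Since $r^{3/2}e^{\psi}\le2$, we obtain from \eqref{eq:gevrey}
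\[
\tau^{3/2}N(\tau,n)\le CN(\tau-1,n+1)+e^{\tau\psi_0}C^{n+1}(n!)^{5/4},
\qquad\tau=1,2,\dots
\]
Moreover $N(0,n)\le C^{n+1}(n!)^{5/4}$, because $\int_{\cK_R}|v|^2r^{-1}dx\le C\|v\|_{H^1}^2$. Iterating, and using $\tau(\tau-1)\cdots(\tau-j+1)\ge j!$, we find
\[
N(\tau,0)\le e^{\tau\psi_0}\sum_{j\ge0}C^{j+1}(j!)^{-1/4}\le Ce^{\tau\psi_0}.
\]
Letting $\tau\to\infty$ gives $y(t)=0$ for $r<R/2$. By analyticity $y=0$, a contradiction.
\end{proof}

\subsection{Sectors and wedges}
\begin{lemma}\label{lem:sector}
Let $d=2$ and $\cK=\{0<\vartheta<\omega\}$ in polar coordinates, with $\omega\ne\pi$.
\begin{enumerate}[\rm(i)]
\item A non-radiating mode is zero.
\item Let $\omega\notin\frac\pi2\Z$. Let $H$ and $w$ be modes of degrees $\nu+2$ and $\nu$ with the same conditions. If $H+r^2w$ is non-radiating, then $H=w=0$.
\item Let the conditions for $p$ and $\theta$ differ on the side $\vartheta=0$. Let $Y\ne0$ be a mode pair such that $c\cdot Y$ is non-radiating. Then its degree is $\nu_*:=|\cot\omega|-1$, and both $\nu_*$ and $\omega/\pi$ are irrational. Listed with the Neumann component on $\vartheta=0$ first, the functions $\alpha_pY_p$ and $\alpha_\theta Y_\theta$ form a multiple of
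\begin{equation}\label{eq:Ystar}
r^{\nu_*}(\cos\nu_*\vartheta,\ \pm\sin\nu_*\vartheta),
\end{equation}
where the sign depends only on $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonzero mode of degree $\nu$ is a multiple of $r^\nu\cos\nu\vartheta$ or $r^\nu\sin\nu\vartheta$. We have $\nu\omega\in\pi\Z$ if its conditions on the two sides agree, and $\nu\omega\in\frac\pi2+\pi\Z$ otherwise.

Let $G=A\cos\nu\vartheta+B\sin\nu\vartheta$, with $B=0$ if $\nu=0$. Suppose that $r^{\sigma-2}G$ is non-radiating, where $\sigma\ge\nu+2$. Its potential is $r^\sigma\Phi(\vartheta)$ with $\Phi\in H^2_0(0,\omega)$ and $\Phi''+\sigma^2\Phi=G$. Therefore
\[
0=(\sigma^2-\nu^2)\int_0^\omega Ge^{i\sigma\vartheta}d\vartheta
=\bigl[(G'-i\sigma G)e^{i\sigma\vartheta}\bigr]_0^\omega ,
\]
which means that
\begin{align}
(\nu B-i\sigma A)\bigl(e^{i(\sigma-\nu)\omega}-1\bigr)&=0
 &&\text{if }\nu\omega\in\pi\Z,\label{eq:test1}\\
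(\sigma B-i\nu A)\,e^{i(\sigma-\nu)\omega}&=\nu B-i\sigma A
 &&\text{if }\nu\omega\in\tfrac\pi2+\pi\Z.\label{eq:test2}
\end{align}
Taking moduli in \eqref{eq:test2} gives $A^2=B^2$. Thus, if $AB=0$ and $(\sigma-\nu)\omega\notin2\pi\Z$, then $G=0$ in both cases. With $\sigma=\nu+2$ this proves (i).

In (ii), the degrees of nonzero modes differ by multiples of $\pi/\omega$, and $2$ is not such a multiple. So one of $H$ and $w$ vanishes. We conclude by (i) or by taking $\sigma=\nu+4$.

In (iii), we have $c\cdot Y=r^\nu G$ with $G\ne0$, and $\sigma=\nu+2$. Equation \eqref{eq:test1} is impossible, so \eqref{eq:test2} holds with $\nu>0$ and $B=\pm A\neq0$. It gives
\[
e^{2i\omega}=\frac{2\nu\sigma\mp i(\sigma^2-\nu^2)}{\sigma^2+\nu^2},\qquad
\cos2\omega=\frac{(\nu+1)^2-1}{(\nu+1)^2+1}.
\]
This fixes the sign and shows that $\nu=\nu_*$. Since $\nu\omega\in\frac\pi2+\pi\Z$, the numbers $\nu$ and $\omega/\pi$ are both rational or both irrational. In the first case $\cos2\omega$ is a rational number in $(0,1)$, so it equals $\frac12$ by Niven's theorem \cite{Niven}. Then $(\nu+1)^2=3$, which is impossible for rational $\nu$.
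\end{proof}

Now let $d=3$ and let $\cK$ be a wedge whose edge is the $x_3$-axis. Difference quotients show that $\partial_3$ maps modes of degree $\nu$ to modes of degree $\nu-1$. Hence every mode is a polynomial in $x_3$, and its leading coefficient is a planar mode.

If $g$ is non-radiating and $\partial_3g$ is locally square integrable, then $\partial_3g$ is non-radiating. If $\partial_3g=0$, the potential is independent of $x_3$ by uniqueness. Consequently, passing to the highest nonzero $x_3$-derivative produces a planar non-radiating function.

\begin{lemma}\label{lem:wedge}
Let $d=3$. Lemma~\ref{lem:sector}{\rm(i)} holds in the cone at any edge point or vertex of $\Omega$. Lemma~\ref{lem:sector}{\rm(ii)} holds in a wedge of angle $\omega\notin\frac\pi2\Z$.
\end{lemma}
\begin{proof}
Expand a nonzero non-radiating mode by (K) about a point on an edge of the cone. By analyticity the expansion has a first nonzero term, which is non-radiating by Lemma~\ref{lem:blowup}. Its highest $x_3$-derivative contradicts Lemma~\ref{lem:sector}(i).

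For the second claim let $g=H+r^2w$. Since $\Delta g=(4\nu+6)w$, it suffices to show that $g=0$. Otherwise, the highest $x_3$-derivative $\tilde g$ of $g$ is a nonzero homogeneous planar non-radiating function. It satisfies the boundary conditions, and $\Delta\tilde g$ is a planar mode. So either $\tilde g$ is a planar mode, or it has the form $\tilde H+(x_1^2+x_2^2)\tilde w$ with planar modes $\tilde H,\tilde w$. Lemma~\ref{lem:sector} excludes both possibilities.
\end{proof}

\section{Proof of the classification}\label{sec:proof}
In this section, we prove Theorem~\ref{thm:main}(a). It suffices to show that $y=0$ in $U$. Indeed, $\varphi$ is then harmonic in the connected set $\R^d\setminus E$ and zero outside $\Omega$, so $\varphi$ and $\bu$ vanish in $U$.

Suppose that $y\not\equiv0$ in $(0,T)\times U$. Convolve \eqref{eq:local} in time with a mollifier of Gevrey order $5/4$ supported in $(0,\varepsilon)$. For small $\varepsilon$ the new solution is still nonzero in $U$, and by \eqref{eq:wp} it satisfies \eqref{eq:gevrey} uniformly up to $t=T$. After translating time and renaming $T$, we may assume that
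\begin{equation}\label{eq:start}
y=0\text{ in }U\text{ for }t\le0,\qquad
y\not\equiv0\text{ in }(0,t')\times U\text{ for every }t'\in(0,T].
\end{equation}
By analyticity, $y$ restricts to a nonzero local silent solution at every boundary point, on every interval $(-\infty,t')$ with $0<t'\le T$. We derive a contradiction in each case.

\subsection{Different boundary conditions}
Let $\Gamma_p\ne\Gamma_\theta$, and let $F$ be a face on which the two conditions differ.

\medskip\noindent\textbf{Polygons.}
Let $0$ and $x'$ be the endpoints of $F$. By Lemmas~\ref{lem:leading} and \ref{lem:sector}(iii), there is a fixed mode pair $Y_*$ of degree $\nu_*$ such that every local silent solution at $0$ equals $b(t)Y_*$ modulo $L^2_{\nu_*}$. The coefficient $b$ depends linearly on the solution, and it vanishes identically only for the zero solution. Let $b$ now denote the coefficient of $y$. By \eqref{eq:start}, $\inf\operatorname{supp}b=0$.

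Choose $\varepsilon\in(0,1)$ with $\varepsilon|x'|<R$. The function $y^\varepsilon(t,x)=y(\varepsilon^2t,\varepsilon x)$ is a local silent solution in $\cK_{R/\varepsilon}$, with coefficient $b^\varepsilon(t)=\varepsilon^{\nu_*}b(\varepsilon^2t)$. The time convolutions $b^\varepsilon*y$ and $b*y^\varepsilon$ are local silent solutions with the same coefficient. Hence
\begin{equation}\label{eq:scaling}
\tilde y:=b^\varepsilon*y=b*y^\varepsilon\qquad\text{in }(-\infty,T)\times\cK_R .
\end{equation}
By Titchmarsh's convolution theorem \cite{Titchmarsh}, $\inf\operatorname{supp}(b^\varepsilon*b)=0$. So $\tilde y$ is a nonzero solution in $U$, and it restricts to a nonzero local silent solution at $x'$. By Lemma~\ref{lem:sector}(iii), its leading term at $x'$ has irrational degree.

On the other hand, \eqref{eq:scaling} extends by analyticity to a thin triangle in $U\cap\cK_{R/\varepsilon}$ with base $F$. Its right-hand side is smooth up to the boundary near $x'$, because $\varepsilon x'$ is a flat boundary point. Thus $\tilde y(t)$ has a Taylor expansion at $x'$ within the triangle. A nonzero mode does not vanish on a subsector, so the leading degree at $x'$ is an integer. This is a contradiction.

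\medskip\noindent\textbf{Polyhedra.}
Place the origin at a vertex of the convex hull of $\overline F$. Then $\cK$ has a face $F_0$, contained in $F$ near the origin, which is a sector of opening less than $\pi$. Call its edges $e$ and $e'$. Lemma~\ref{lem:leading} gives a mode pair $Y\ne0$ on $\cK$ such that $c\cdot Y$ is non-radiating. Among $\alpha_pY_p$ and $\alpha_\theta Y_\theta$, let $v_N$ be the function with the Neumann condition on $F_0$ and $v_D$ the one with the Dirichlet condition.

Expand $(v_N,v_D)$ by (K) about a point of $e$. Use cylindrical coordinates $(\varrho,\vartheta,x_3)$ there, with $\vartheta=0$ on $F_0$. By Lemma~\ref{lem:blowup} and induction, each homogeneous term of the expansion has a non-radiating sum. Consider a nonzero term. Its highest $x_3$-derivative, say of order $k$, is a multiple of the planar pair \eqref{eq:Ystar}. So the term has degree $\nu_*+k$, and $\omega/\pi$ is irrational.

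Each angular Fourier component of either entry of this term is again a mode. If it is nonzero and has frequency $\nu$, its leading coefficient in $x_3$ is a planar mode of degree $\nu$. Hence $\nu-\nu_*\in\Z$. Since also $\nu-\nu_*\in\frac{\pi}{2\omega}\Z$, we get $\nu=\nu_*$. The term therefore has the form
\[
\bigl(f_N(\varrho,x_3)\cos\nu_*\vartheta,\ f_D(\varrho,x_3)\sin\nu_*\vartheta\bigr).
\]
The mode $(f_D\mp f_N)\sin\nu_*\vartheta$ has degree less than $k$ in $x_3$. A nonzero mode of this frequency and homogeneity has degree exactly $k$ in $x_3$, so $f_D=\pm f_N$.

Summing over all terms gives $v_D\cos\nu_*\vartheta=\pm v_N\sin\nu_*\vartheta$ near the chosen point. With $n$ the inward normal, it follows that
\[
\partial_nv_D=\pm\nu_*\,v_N/\ell\qquad\text{on }F_0,
\]
where $\ell$ is the distance to the line containing $e$. This holds first locally and then, by analyticity, on all of $F_0$. The edge $e'$ gives the same identity with another nonzero constant and the distance $\ell'$. As $\ell/\ell'$ is not constant, $v_N=\partial_nv_D=0$ on $F_0$. Both harmonic functions thus have zero Cauchy data, which contradicts $Y\ne0$.

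\subsection{Equal boundary conditions}
In the rest of this section, $\Gamma_p=\Gamma_\theta$ and $\delta\ne0$. The leading term is now mechanically invisible, and we need the term that it forces two degrees higher.

\begin{lemma}\label{lem:second}
At every edge point or vertex there are modes $w\ne0$ and $H$, of degrees $\rho$ and $\rho+2$, such that $H+r^2w$ is non-radiating.
\end{lemma}
\begin{proof}
Take $Y,\rho,\beta$ from Lemma~\ref{lem:leading}. The conditions for $p$ and $\theta$ agree, so $c\cdot Y(t)$ is a mode. It vanishes by Lemmas~\ref{lem:sector}(i) and \ref{lem:wedge}. Hence $Y=c^\perp Y_0$. Since $Y_0$ vanishes for $t\le0$ but not identically, we can fix $t$ with $\dot Y_0(t)\ne0$.

The function $y-r^2\bD\dot Y/(4\rho+2d)$ satisfies the boundary conditions, and its Laplacian is $\bD(\dot y-\dot Y)\in L^2_\beta$. After slightly decreasing $\beta$, we obtain from (K) that
\[
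c\cdot y(t)-\sum_\nu H_\nu-r^2w\in L^2_{\beta+2},\qquad
w:=\frac{\delta\,\dot Y_0(t)}{4\rho+2d}\ne0,
\]
with finitely many modes $H_\nu$ of degree $\nu$. If some $H_\nu$ with $\nu<\rho+2$ were nonzero, the lowest one would be non-radiating by Lemma~\ref{lem:blowup}, which is impossible. Another application of Lemma~\ref{lem:blowup} proves the claim with $H=H_{\rho+2}$.
\end{proof}

By Lemmas~\ref{lem:sector}(ii) and \ref{lem:wedge}, this is a contradiction unless every angle of $\Omega$ equals $\pi/2$ or $3\pi/2$. It remains to treat these domains.

\subsection{Polyhedra with right dihedral angles}
Place the origin at a vertex of the convex hull of $\overline\Omega$. Then $\overline{\cG}$ is a spherical polygon in an open hemisphere, and it is a disc because $\Omega$ is Lipschitz. Its angles $\omega_j$ are dihedral angles of $\Omega$, and the Gauss--Bonnet formula gives
\[
\sum_j(\pi-\omega_j)=2\pi-|\cG|>0 .
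\]
So more than half of the angles equal $\pi/2$, and two of these are consecutive.

Let the face between them lie in $\{x_3=0\}$, with $\cK$ locally on the side $x_3>0$. Its two neighbors lie in planes $\{\ell=0\}$ and $\{\ell'=0\}$, where $\ell,\ell'$ are independent unit linear forms in $(x_1,x_2)$. Let $\phi$ be the potential of the function $g=H+r^2w$ from Lemma~\ref{lem:second}. Then $W:=\Delta g$ is a nonzero mode.

Near a point of the edge $\{\ell=x_3=0\}$ other than the origin, we may write $\cK=\{\ell>0,\ x_3>0\}$. Reflect $\phi,g,W$ across the two faces, oddly for a Dirichlet face and evenly for a Neumann face. Since $\phi$ has zero Cauchy data, we obtain analytic functions in a ball with $\Delta^2\phi=W$ and $\Delta W=0$. Moreover, $\phi$ is divisible by $\ell^2x_3^2$.

For $\xi\in\{\ell,x_3\}$, define operators on power series of the corresponding parity in $\xi$ by
\[
J_\xi\xi^k=\frac{\xi^{k+2}}{2k+4},\quad L_\xi f=\frac2\xi\,\partial_\xi f
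\quad\text{(odd case)},
\]
\[
J_\xi\xi^k=\frac{\xi^{k+2}}{2k+2},\quad L_\xi f=2\,\partial_\xi\frac f\xi
\quad\text{(even case)}.
\]
On monomials one checks that $L_\xi J_\xi=1$ and $\Delta J_\xi=J_\xi\Delta+1$. Hence $\phi-\frac12J_\ell J_{x_3}W$ is biharmonic and divisible by $\ell^2x_3^2$.

This function vanishes, by an argument of Brelot and Choquet \cite{BC}. Its lowest Taylor term would be a homogeneous biharmonic polynomial $\ell^2x_3^2q$ of some degree $n$. On the unit sphere, such a polynomial is a sum of spherical harmonics of degrees $n$ and $n-2$. It is therefore orthogonal to $q$, which has degree $n-4$, and this forces $q=0$.

Consequently, $f:=2L_{x_3}\phi$ satisfies
\[
f=J_\ell W,\qquad L_\ell f=W
\]
near the chosen point. The operator $L_{x_3}$ depends only on the condition on the common face. So the same argument at the other edge gives $L_{\ell'}f=W$ for the same function $f$. After clearing denominators, this is an identity between analytic functions on the connected cone $\cK$. Thus it also holds near our first point, where $\ell'\ne0$.

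Let $\ell^k$ be the highest power of $\ell$ that divides $W$ there. Then $f=J_\ell W$ is divisible by $\ell^{k+2}$. Since $L_{\ell'}$ is a first-order operator with analytic coefficients near this point, $W=L_{\ell'}f$ is divisible by $\ell^{k+1}$. This is a contradiction.

\subsection{Polygons with right angles}
Here Lemma~\ref{lem:second} gives no contradiction. For example, $6r^2x_1x_2=\Delta(x_1^3x_2^3)$ is non-radiating in a quadrant. We use two corners at once.

Rotate $\Omega$ so that its sides are parallel to the axes. A lowest side has the angle $\pi/2$ at both ends. Hence, after a translation, $U$ contains a rectangle $Q=(0,L)\times(0,h)$ whose bottom and vertical sides lie on $\partial\Omega$.

\medskip\noindent\textbf{Three scalar equations.}
Since $\delta\ne0$, the vector $c^\perp$ is not an eigenvector of $\bD$. Thus $a_1\ne a_2$, and there are eigenvectors $v_1,v_2$ with $c\cdot v_j=1$. Write
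\[
y=a_1Z_1v_1+a_2Z_2v_2,\qquad Z_0:=\dot\varphi-Z_1-Z_2,\qquad a_0:=0 .
\]
By \eqref{eq:local}, $\Delta Z_j=a_j\dot Z_j$ in $U$ for $j=0,1,2$. All three functions satisfy the common boundary conditions and vanish in $U$ for $t\le0$. Their sum has zero Cauchy data on $\partial\Omega$ for $t<T$.

For $t>T$, put $Z_0=0$ and continue $Z_1,Z_2$ by their heat equations in $\Omega$ without sources. Then all $Z_j$ are bounded in $H^1(\Omega)$. For real $\zeta\ge1$, their Laplace transforms are uniformly bounded in $H^1(Q)$ and solve $\Delta\hat Z_j=a_j\zeta\hat Z_j$ in $Q$.

Let $e_n$ be the orthonormal eigenfunctions of $-\partial_1^2$ on $(0,L)$ with the conditions of the vertical sides, and let $\xi_n^2$ be the eigenvalues. Then
\[
\hat Z_j=\sum_nA_{jn}(\zeta)\,e_n(x_1)\,\Upsilon(\eta_{jn},x_2),\qquad
\eta_{jn}=(\xi_n^2+a_j\zeta)^{1/2}.
\]
Here $\Upsilon(\eta,x_2)$ is $\cosh\eta x_2$ for a Neumann bottom and $\eta^{-1}\sinh\eta x_2$ for a Dirichlet bottom. The bound in $L^2(Q)$ gives $|A_{jn}|\le C(1+\eta_{jn})^2e^{-h\eta_{jn}}$.

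\medskip\noindent\textbf{An exponentially small sum.}
Let $\gamma_n\ne0$ be $e_n'(0)$ if the left side is Dirichlet, and $e_n(0)$ otherwise. Define
\[
F(x_2)=\sum_{j,n}A_{jn}\gamma_n\cosh\eta_{jn}x_2 .
\]
This function is holomorphic in the strip $|\operatorname{Re}x_2|<3h/4$ and bounded there, uniformly in $\zeta\ge1$.

For $x_2\in[h/4,h/2]$, it is the Laplace transform of a Cauchy datum of $Z_0+Z_1+Z_2$ on the left side, or of its $x_2$-derivative. That datum vanishes for $t<T$. It is bounded for $t>T$ by reflection and interior estimates. Hence $|F|\le Ce^{-\zeta T}$ on this segment. The two-constants theorem and Cauchy's estimates give $t_1>0$, independent of $\zeta$, such that
\begin{equation}\label{eq:small}
\|F(i\,\cdot)\|_{C^4([-4L,4L])}\le Ce^{-\zeta t_1}.
\end{equation}

\medskip\noindent\textbf{Isolating one coefficient.}
The numbers $\xi_n^2$ are the zeros, all simple, of one of the entire functions
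\[
\Xi(z)=\frac{\sin L\sqrt z}{\sqrt z},\qquad \cos L\sqrt z,\qquad \sqrt z\,\sin L\sqrt z .
\]
Fix $j$ and $n$; the constants $C$ below may depend on them. The function
\[
k(\eta)=\frac{1}{\eta^2-\eta_{jn}^2}\prod_{l=0}^2\Xi(\eta^2-a_l\zeta)
\]
is even and entire of exponential type $3L$. On the real axis, $|k(\eta)|\le Ce^{C\sqrt\zeta}(1+|\eta|)^3$. By the Paley--Wiener theorem, $k$ is the Fourier transform of an even distribution supported in $[-3L,3L]$, whose $H^{-4}$ norm is at most $Ce^{C\sqrt\zeta}$.

We apply this distribution to $F(is)=\sum_{l,n'} A_{ln'}\gamma_{n'}\cos\eta_{ln'}s$. We have $k(\eta_{ln'})=0$ for $(l,n')\ne(j,n)$, and $k(\eta_{jn})=\Xi'(\xi_n^2)P(\zeta)$, where
\[
P(\zeta)=\prod_{l\ne j}\Xi\bigl(\xi_n^2+(a_j-a_l)\zeta\bigr).
\]
Thus \eqref{eq:small} gives $|P(\zeta)A_{jn}(\zeta)|\le Ce^{-\zeta t_1+C\sqrt\zeta}$.

For $\chi\in L^2(0,h)$, let $q(t)=\int_QZ_j(t)e_n(x_1)\chi(x_2)\,dx$. This is a bounded function supported in $t\ge0$. Since $\hat q=A_{jn}\int_0^h\Upsilon(\eta_{jn},x_2)\chi\,dx_2$, we obtain
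\[
|P(\zeta)\hat q(\zeta)|\le Ce^{-\zeta t_1+C\sqrt\zeta}\qquad(\zeta\ge1).
\]

\medskip\noindent\textbf{Conclusion.}
The entire function $P$ satisfies $|P(\zeta)|\le Ce^{C|\zeta|^{1/2}}$. For large $C_1$, the function $e^{\zeta t_1/2-C_1\sqrt\zeta}P\hat q$ is of exponential type in $\operatorname{Re}\zeta\ge1$, and it is bounded on the boundary line and on the real axis. By the Phragm\'en--Lindel\"of principle it is bounded in the half-plane.

Because $a_0,a_1,a_2$ are distinct, $|P|\to\infty$ along the ray $1+e^{i\pi/4}\R_+$. Hence $e^{\zeta t_1/4}\hat q$ is bounded on this ray and on the boundary line, and by the same principle it is bounded in the half-plane. It follows that $q=0$ for $t<t_1/4$.

The number $t_1$ does not depend on $j$, $n$ or $\chi$. Therefore $y=0$ in $Q$, and by analyticity in $U$, for $t<t_1/4$. This contradicts \eqref{eq:start} and completes the proof of Theorem~\ref{thm:main}. \qed

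\section{Analytic domains and instability}\label{sec:sharp}
In this section, we show two limits of Theorem~\ref{thm:main}(a). It fails for analytic boundaries, and it is unstable under approximate silence.

\subsection{Silent outflow through an analytic boundary}
The next construction combines the classical sideways series for the heat equation with the Cauchy--Kovalevskaya theorem. The latter is used in a similar way for non-scattering domains in \cite{SS}.

\begin{theorem}\label{thm:analytic}
Let the coefficients be as in Section~\ref{sec:model}. Let $\Omega$ be a bounded domain with real-analytic boundary, and let $\Gamma_p=\Gamma_\theta=\partial\Omega$. Let $j:\partial\Omega\to\R^2$ be analytic, and let $b$ be a Gevrey function of order less than $2$ on $\R$ that vanishes for $t\le0$. Then there is a smooth $m$, vanishing in a neighborhood of $[0,T]\times\partial\Omega$, for which \eqref{eq:sys} has a smooth solution with zero initial data, zero total traction on $\partial\Omega$, and
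\[
\bu=0,\qquad y=0,\qquad -\bK\partial_ny=b(t)\,j(x)\qquad\text{on }(0,T)\times\partial\Omega ,
\]
where $n$ is the outward normal.
\end{theorem}
\begin{proof}
Near $\partial\Omega$, define $Y_k$ and $\Phi_k$ by
\[
\Delta Y_0=0,\qquad \Delta Y_{k+1}=\bD Y_k,\qquad \Delta\Phi_k=c\cdot Y_k ,
\]
with Cauchy data $(0,-\bK^{-1}j)$ for $Y_0$ and zero Cauchy data for all other functions.

To estimate them, solve $\Delta W=\varepsilon\bD\partial_s^2W$ and $\Delta\Psi=c\cdot W$ in the variables $(x,s,\varepsilon)$, with data $(0,-\bK^{-1}j/(1-s))$ for $W$ and zero data for $\Psi$. By the Cauchy--Kovalevskaya theorem and compactness, the solution is holomorphic in a complex neighborhood of $\partial\Omega\times\{(0,0)\}$. By uniqueness, its coefficient of $\varepsilon^k$ is $(2k)!\,(1-s)^{-2k-1}(Y_k,\Phi_k)$. Cauchy's estimates give
\[
|Y_k|+|\Phi_k|\le C^{k+1}/(2k)!
\]
in a fixed complex neighborhood of $\partial\Omega$. Hence $y^0=\sum_kb^{(k)}Y_k$ and $\varphi^0=\sum_kb^{(k)}\Phi_k$ converge with all derivatives near $\partial\Omega$. They satisfy $\Delta y^0=\bD\dot y^0$ and $\Delta\varphi^0=c\cdot y^0$.

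Let $\chi$ be a smooth cutoff that is supported in this neighborhood and equals $1$ near $\partial\Omega$. In $\Omega$, put
\[
\varphi=\chi\varphi^0,\qquad
y=\chi y^0+\frac{c}{|c|^2}\bigl(\Delta\varphi-\chi\,c\cdot y^0\bigr),\qquad
m=\bK\Delta y-\bM\dot y .
\]
Then \eqref{eq:local} holds, and $y=y^0$ and $m=0$ near $\partial\Omega$. The field $\bu=\nabla\varphi/(\lambda+2\mu)$ vanishes on $\partial\Omega$. As in the first step of the proof of Lemma~\ref{lem:potential}, it satisfies \eqref{eq:lift} with $g=c\cdot y$ for every $\bv\in H^1(\Omega)^d$. So it solves \eqref{eq:sys1} with zero total traction.
\end{proof}

\subsection{Approximate silence}
We return to the setting of Section~\ref{sec:model}.

\begin{theorem}\label{thm:unstable}
Let $m^*$ be any source. Let $y^*$ solve $\bM\dot y^*-\bK\Delta y^*=-m^*$ with zero initial value and the boundary conditions for $p$ and $\theta$. For every $\varepsilon>0$ there is a source whose state satisfies
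\[
\|\bu\|_{H^1(0,T;H^{1/2}(\partial\Omega))}+\|y-y^*\|_{L^\infty(0,T;H^1(U))}\le\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $B\subset E$ be a ball. The space $\Delta H^2_0(\Omega)+C_c^\infty(B)$ is dense in $L^2(\Omega)$, since a function orthogonal to it is harmonic and vanishes in $B$. Approximate $c\cdot\dot y^*$ in $L^2(0,T;L^2(\Omega))$ by step functions with values in this space, and integrate in time. For any $\varepsilon'>0$ this gives
\[
c\cdot y^*+\psi=\Delta\varphi+e,\qquad \|e\|_{H^1(0,T;L^2(\Omega))}\le\varepsilon',
\]
where $\varphi(t)\in H_0^2(\Omega)$, $\psi(t)\in C_c^\infty(B)$, and all terms vanish at $t=0$.

Put $\tilde y=y^*+c\psi/|c|^2$. Then $\tilde y=y^*$ in $U$, and $m=\bK\Delta\tilde y-\bM\partial_t\tilde y$ is a source. The lift of $c\cdot\tilde y$ is $\tilde{\bu}=\nabla\varphi/(\lambda+2\mu)+\bu_e$, and its boundary trace is that of $\bu_e$. The pair $(\tilde{\bu},\tilde y)$ solves \eqref{eq:sys} with $-m$ replaced by
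\[
-m+c\bigl(\dive\dot{\bu}_e-\dot e/(\lambda+2\mu)\bigr).
\]
By \eqref{eq:wp}, it differs from the state of $m$ by at most $C\varepsilon'$. The claim follows for small $\varepsilon'$.
\end{proof}

One can choose $m^*$ so that $y^*\not\equiv0$ in $U$. For example, let $m^*$ be independent of time, with $\int_\Omega m^*\ne0$. Then $y^*$ is analytic in $t>0$, and its limit as $t\to\infty$ has a nonzero total flux through $\partial\Omega$. Hence the determination in Corollary~\ref{cor:main}(i) has no modulus of continuity in these norms unless the sources are restricted.

\section{Conclusions}
We have determined when interior fluid and heat sources can drive a flow through a homogeneous isotropic thermo-poroelastic polygon or polyhedron without moving a patch of its free surface. Under the assumptions of Section~\ref{sec:model}, this is possible exactly when $\Gamma_p=\Gamma_\theta$ and $\delta=0$. Otherwise, diffusion or the boundary conditions carry the mechanically invisible combination into the visible one, and the corners transmit it to the surface. The obstruction disappears for analytic, drained and isothermal boundaries, and it does not prevent approximate cancellation by unconstrained sources. Anisotropic conductivities and boundary conditions that change inside a face are not covered. The size of the sources needed to reach a given tolerance in Theorem~\ref{thm:unstable} also remains open.

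\begin{thebibliography}{99}

\bibitem{BR} M.~Bellassoued and B.~Riahi, \emph{Carleman estimate for Biot consolidation system in poro-elasticity and application to inverse problems}, arXiv:1506.02150.

\bibitem{BY} M.~Bellassoued and M.~Yamamoto, \emph{Carleman estimates and an inverse heat source problem for the thermoelasticity system}, Inverse Problems \textbf{27} (2011), 015006.

\bibitem{Blasten} E.~Bl{\aa}sten, \emph{Nonradiating sources and transmission eigenfunctions vanish at corners and edges}, SIAM J. Math. Anal. \textbf{50} (2018), 6255--6270.

\bibitem{BL} E.~Bl{\aa}sten and Y.-H.~Lin, \emph{Radiating and non-radiating sources in elasticity}, Inverse Problems \textbf{35} (2019), 015005.

\bibitem{BPS} E.~Bl{\aa}sten, L.~P\"aiv\"arinta, and J.~Sylvester, \emph{Corners always scatter}, Comm. Math. Phys. \textbf{331} (2014), 725--753.

\bibitem{BC} M.~Brelot and G.~Choquet, \emph{Polyn\^omes harmoniques et polyharmoniques}, Second colloque sur les \'equations aux d\'eriv\'ees partielles (Bruxelles, 1954), 1955, pp.~45--66.

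\bibitem{CV} F.~Cakoni and M.~S.~Vogelius, \emph{Transmission eigenvalues and non-scattering}, arXiv:2602.06250.

\bibitem{EH} J.~Elschner and G.~Hu, \emph{Acoustic scattering from corners, edges and circular cones}, Arch. Ration. Mech. Anal. \textbf{228} (2018), 653--690.

\bibitem{Geertsma} J.~Geertsma, \emph{Land subsidence above compacting oil and gas reservoirs}, J. Petroleum Technology \textbf{25} (1973), 734--744.

\bibitem{HL} G.~Hu and J.~Li, \emph{Inverse source problems in an inhomogeneous medium with a single far-field pattern}, SIAM J. Math. Anal. \textbf{52} (2020), 5213--5231.

\bibitem{Kondratiev} V.~A.~Kondrat'ev, \emph{Boundary value problems for elliptic equations in domains with conical or angular points}, Trudy Moskov. Mat. Obshch. \textbf{16} (1967), 209--292.

\bibitem{KSS} P.-Z.~Kow, M.~Salo, and H.~Shahgholian, \emph{On elastic scattering behavior of corner domains}, arXiv:2609.32148.

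\bibitem{Lee} J.~J.~Lee, \emph{Numerical approximation of distributed optimal control problems governed by linear thermo-poroelasticity}, arXiv:2609.24448.

\bibitem{Niven} I.~Niven, \emph{Irrational numbers}, Carus Mathematical Monographs, no.~11, Mathematical Association of America, 1956.

\bibitem{RX} H.~Ruff and J.~Xiao, \emph{Split corners in scattering and inverse scattering}, arXiv:2607.09027.

\bibitem{SS} M.~Salo and H.~Shahgholian, \emph{Free boundary methods and non-scattering phenomena}, Res. Math. Sci. \textbf{8} (2021), Paper No.~58.

\bibitem{Titchmarsh} E.~C.~Titchmarsh, \emph{The zeros of certain integral functions}, Proc. London Math. Soc. (2) \textbf{25} (1926), 283--302.

\end{thebibliography}
\end{document}
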